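# A short proof of the Gaussian characterization of pointwise maximal leakage privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an adversary already knows the distribution of a system's state, the privacy cost of releasing data can be measured by pointwise maximal leakage (PML). Liu, Kawano, and Cao computed the PML of jointly Gaussian vectors and deduced a necessary and sufficient condition for $(\varepsilon,\delta)$-PML privacy. This paper gives a simpler proof of both results, with the same hypothesis and the same formulas. We discard the part of the output that is pure noise and apply Bayes' rule to the rest. A single identity then displays the maximizer, the value of the leakage, and its chi-squared distribution. The matrix inversion lemma, the least-squares problem, and the idempotence calculation of the original proof are no longer needed.

**Index Terms:** Privacy, pointwise maximal leakage, Gaussian mechanisms, sufficient statistics.

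## I. Introduction

Networked control systems release measurements of states that their users would like to keep private. The models of these systems are often public, so an eavesdropper may know the distribution of a state before intercepting anything. A privacy metric should then measure what a release adds to that knowledge. Pointwise maximal leakage (PML) does so through the largest factor by which an observation increases the density of the secret.

For jointly Gaussian secrets and observations, Liu, Kawano, and Cao [1] showed that the leakage is a constant plus half a chi-squared variable. The number of degrees of freedom is the rank of the cross-covariance. Their results on noise design, differential privacy, and Kalman filtering all rest on this fact. Our aim is to prove it with as little calculation as possible.

*Literature Review:* PML and its $(\varepsilon,\delta)$ version were introduced by Saeidian, Cervia, Oechtering, and Skoglund [2], who extended PML to general alphabets in [3]. The scalar Gaussian case appears in [3, Examples 4 and 7]. In Example 4, Bayes' rule turns the ratio of posterior to prior into a likelihood ratio whose maximum can be read off. That computation is the closest precedent for our argument.

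The vector case, with a cross-covariance of any rank, is settled in [1, Theorems 3.2 and 3.3] by matrix calculations on the posterior density. The same authors adapt their criterion to releases with singular covariance in [4, Lemma 3.2]. Guarantees that survive post-processing are studied for the scalar Gaussian mechanism in [5].

The other ideas we use are classical. In white Gaussian noise, the projection of an observation onto the signal subspace is a sufficient statistic. This is the irrelevance principle of communication theory [6], [7, Appendix A], and a related reduction is applied to the Gaussian information bottleneck in [8]. Finding a normalizing constant by evaluating Bayes' identity at one point is familiar from Bayesian statistics [9].

*Contributions:* The leakage formula and the privacy criterion are due to [1]. What we contribute is their proof.

1. We obtain the leakage and its distribution together from one density identity, for all dimensions and ranks.
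2. We recover the exact expression in [1] by recognizing its weight matrix as the covariance of the informative part of the output.

For completeness, we also deduce the noise design condition of [1], with a slightly better constant.

*Organization:* Section II illustrates the idea and fixes the definitions. Section III states the results and compares the proofs. Section IV concludes, and the appendices contain the proofs in full.

*Notation:* We write $P\succ0$ and $P\succeq0$ for positive definite and positive semidefinite symmetric matrices, and $P^{1/2}$ for the symmetric square root. The Euclidean norm is $|x|$, and $|x|_P^2:=x^\top Px$ for $P\succeq0$. The cross-covariance of $X$ and $Y$ is $\Sigma_{XY}$. Gaussian densities $f_X$, $f_{X\mid Y}$, and so on are always taken in their continuous versions.

The distribution function of $\chi^2_l$ is $\mathbf F_{\chi^2_l}$, and
$$\mathbf F^{-1}_{\chi^2_l}(p):=\inf\{s\in\mathbb R:\mathbf F_{\chi^2_l}(s)\ge p\}\in[-\infty,\infty].$$
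Thus $\mathbf F_{\chi^2_l}(s)\ge p$ is equivalent to $s\ge\mathbf F^{-1}_{\chi^2_l}(p)$ for all $s\in\mathbb R$ and $p\in[0,1]$.

## II. Motivation and Definitions

### A. Motivating Example

Suppose that two sensors report the temperature deviation $X\sim\mathcal N(0,\sigma^2)$ of one room as $Y_i=X+N_i$, $i=1,2$. The noises are standard normal, and $X,N_1,N_2$ are independent. Rotate the reports into
$$T=\frac{Y_1+Y_2}{\sqrt2}=\sqrt2X+\frac{N_1+N_2}{\sqrt2},\qquad R=\frac{Y_1-Y_2}{\sqrt2}=\frac{N_1-N_2}{\sqrt2}.$$
Since $R$ is independent of $(X,T)$, an eavesdropper can ignore it. With $s:=1+2\sigma^2$ the variance of $T$, Bayes' rule gives
$$\frac{f_{X\mid Y}(x\mid y)}{f_X(x)}=\frac{f_{T\mid X}(t\mid x)}{f_T(t)}=\sqrt s\,\exp\Big(\frac{t^2}{2s}-\frac{(t-\sqrt2x)^2}{2}\Big).$$
The maximum over $x$ is reached when the last square vanishes. What remains depends on the observation through $T^2/s\sim\chi^2_1$. The general proof follows the same steps.

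### B. Pointwise Maximal Leakage

Let the secret $X\in\mathbb R^n$ and the observation $Y\in\mathbb R^m$ have a positive joint density.

**Definition 2.1** ([3], [1]). The *PML* from $X$ to an outcome $y$ of $Y$ is
$$\ell(X\to y):=\log\operatorname*{ess\,sup}_{x\in\mathbb R^n}\frac{f_{X\mid Y}(x\mid y)}{f_X(x)}.\tag{1}$$

**Definition 2.2** ([2], [1]). Given $\varepsilon\ge0$ and $\delta\in[0,1]$, the secret $X$ is *$(\varepsilon,\delta)$-PML private* if
$$\mathbb P[\ell(X\to Y)\le\varepsilon]\ge1-\delta.\tag{2}$$

## III. Pointwise Maximal Leakage of Gaussian Vectors

We first state the leakage formula and the privacy criterion. We then turn to noise design and compare our proof with the alternatives.

### A. A Necessary and Sufficient Condition

Our hypothesis is that of [1].

**Assumption 3.1.** The pair $(X,Y)$ is jointly Gaussian with means $\mu_X,\mu_Y$, and
$$\begin{bmatrix}\Sigma_{XX}&\Sigma_{XY}\\ \Sigma_{XY}^\top&\Sigma_{YY}\end{bmatrix}\succ0,\qquad l:=\operatorname{rank}(\Sigma_{XY})>0.$$

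Under this assumption, both Schur complements
$$\Gamma:=\Sigma_{XX}-\Sigma_{XY}\Sigma_{YY}^{-1}\Sigma_{XY}^\top,\qquad \Psi:=\Sigma_{YY}-\Sigma_{XY}^\top\Sigma_{XX}^{-1}\Sigma_{XY}$$
are positive definite. The formula of [1] is expressed through a compact singular value decomposition
$$\Psi^{-1/2}\Sigma_{XY}^\top\Sigma_{XX}^{-1}=UDV^\top,\tag{3}$$
where $U^\top U=V^\top V=I_l$ and $D\succ0$ is diagonal.

**Theorem 3.2.** Let Assumption 3.1 hold. For every $y\in\mathbb R^m$,
$$\ell(X\to y)=\tfrac12\log\det(\Sigma_{XX})-\tfrac12\log\det(\Gamma)+\tfrac12\xi,\tag{4}$$
where
$$\xi:=|\Sigma_{YY}^{-1}(y-\mu_Y)|_M^2,\qquad M:=\Psi^{1/2}UU^\top\Psi^{1/2}+\Sigma_{XY}^\top\Sigma_{XX}^{-1}\Sigma_{XY}.\tag{5}$$
Moreover, the $l$-dimensional vector $T:=U^\top\Psi^{-1/2}(Y-\mu_Y)$ has covariance $\Sigma_{TT}\succ0$, and its value $t$ at $Y=y$ satisfies
$$\xi=|t|^2_{\Sigma_{TT}^{-1}}.\tag{6}$$

*Proof:* The argument is given in Appendix I. ∎

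Equations (4) and (5) are [1, Theorem 3.2]. Our proof reaches the form (6) first, and in that form the distribution of $\xi$ is evident. This yields the criterion of [1, Theorem 3.3].

**Theorem 3.3.** Let Assumption 3.1 hold. Then $(\varepsilon,\delta)$-PML privacy of $X$ is equivalent to
$$\mathbf F^{-1}_{\chi^2_l}(1-\delta)\le2\varepsilon-\log\det(\Sigma_{XX})+\log\det(\Gamma).\tag{7}$$

*Proof:* The argument is given in Appendix II. ∎

**Remark 3.4.** Singular releases, as considered in [4], reduce to this case. Suppose that $(X,Y)$ is jointly Gaussian with $\Sigma_{XX}\succ0$ and $l>0$, and let $\Gamma$ be the conditional covariance of $X$ given $Y$. Keep a maximal linearly independent family of the coordinates of $Y-\mu_Y$. This changes neither the posterior nor $l$, and it makes $\Sigma_{YY}\succ0$. If $\Gamma\succ0$, Assumption 3.1 now holds and (7) applies. Otherwise the posterior is concentrated on a set of prior probability zero, and the leakage, as defined in [3], is infinite. ◁

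### B. Gaussian Mechanisms

Let $(X,Z)$ be jointly Gaussian. A Gaussian mechanism releases $Y=Z+W$, where $W\sim\mathcal N(0,\Theta)$ is independent of $(X,Z)$. The criterion (7) leads to a linear matrix inequality for $\Theta$.

**Corollary 3.5.** Suppose that $(X,Y)$ satisfies Assumption 3.1, that $\delta\in(0,1)$, and that $2\varepsilon>\mathbf F^{-1}_{\chi^2_l}(1-\delta)$. Fix $j\ge l$ and put
$$\kappa:=\exp\Big(\frac{\mathbf F^{-1}_{\chi^2_l}(1-\delta)-2\varepsilon}{j}\Big).$$
Then $X$ is $(\varepsilon,\delta)$-PML private whenever
$$\begin{bmatrix}(1-\kappa)\Sigma_{XX}&\Sigma_{XZ}\\ \Sigma_{XZ}^\top&\Theta+\Sigma_{ZZ}\end{bmatrix}\succeq0.\tag{8}$$

*Proof:* The argument is given in Appendix III. ∎

Assumption 3.1 is automatic when $(X,Z)$ is non-degenerate and $\Sigma_{XZ}\ne0$, so the choice $j=n$ gives [1, Theorem 3.6]. When $l<n$, the choice $j=l$ gives a smaller $\kappa$ and therefore relaxes the constraint on $\Theta$.

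### C. Relationships with Other Proofs

The table compares our argument with [1, Appendices I and II].

| Task | Proof in [1] | Present proof |
|---|---|---|
| Prepare the density ratio | Expand the posterior exponent, apply the matrix inversion lemma, and complete the square | Drop independent noise and apply Bayes' rule |
| Maximize over $x$ | Solve a possibly rank-deficient least-squares problem | Set one square to zero |
| Obtain the weight $M$ | Substitute the maximizer and verify a matrix identity term by term | Identify $M$ as a covariance |
| Find the law of $\xi$ | Apply the inversion lemma again, prove that an $m\times m$ matrix is idempotent, and find its rank | Use the definition of $\chi^2_l$ |

The saving comes from reducing the dimension before maximizing. When $l<m$, the conditional mean of $Y$ given $X=x$ cannot reach every $y$, and the resulting residual has to be carried through the calculation. The conditional mean of $T$ does reach every $t$. The lemma in [4] is presented there as an adaptation of [1, Theorem 3.3]. We have consulted its statement but not the appendix that proves it, so it is not included in the table.

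Another possible route is to pass to canonical variables [10], as is done for the Gaussian information density in [11], and add up the scalar leakages of [3]. That route whitens both vectors, decouples them into independent scalar pairs, and converts the canonical correlations back into determinants. It must then still match the result with (5), which is defined through a different decomposition. Our proof never changes the coordinates of $X$ or decouples those of $T$. It does not even use that $D$ is diagonal.

## IV. Conclusion

We have reproved the Gaussian PML formula and privacy criterion of [1] at full strength. The observation matters only through an $l$-dimensional Gaussian statistic whose likelihood has the same peak height for every outcome. The leakage is therefore a constant minus the log-density of that statistic, which explains both the chi-squared law and its $l$ degrees of freedom.

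## Appendix I. Proof of Theorem 3.2

Translating $X$ and $Y$, we may assume that $\mu_X=0$ and $\mu_Y=0$.

**(Step 1)** We separate the pure noise from $Y$. The vector $Y-\Sigma_{XY}^\top\Sigma_{XX}^{-1}X$ has covariance $\Psi$. It is uncorrelated with $X$, and hence independent of $X$ by joint Gaussianity. By (3),
$$\Psi^{-1/2}Y=UDV^\top X+N,$$
where $N\sim\mathcal N(0,I_m)$ is independent of $X$. Complete $U$ to an orthogonal matrix $[\,U\ \ U_\perp]$. Then
$$T=U^\top\Psi^{-1/2}Y=DV^\top X+U^\top N,\qquad R:=U_\perp^\top\Psi^{-1/2}Y=U_\perp^\top N,\tag{9}$$
where $R$ is omitted if $l=m$. The map $Y\mapsto(T,R)$ is linear and invertible, so $\Sigma_{TT}\succ0$. The vectors $X$, $U^\top N\sim\mathcal N(0,I_l)$, and $U_\perp^\top N$ are independent, so $R$ is independent of $(X,T)$. It follows that $f_{X\mid Y}(x\mid y)=f_{X\mid T}(x\mid t)$.

**(Step 2)** We read off the leakage. By Bayes' rule and (9),
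$$\frac{f_{X\mid Y}(x\mid y)}{f_X(x)}=\frac{f_{T\mid X}(t\mid x)}{f_T(t)}=c\,\exp\Big(\tfrac12|t|^2_{\Sigma_{TT}^{-1}}-\tfrac12|t-DV^\top x|^2\Big),\tag{10}$$
where $c$ depends on neither $x$ nor $y$. The prior is $\mathcal N(0,\Sigma_{XX})$ and the posterior at $y=0$ is $\mathcal N(0,\Gamma)$. Setting $x=0$ and $y=0$ therefore gives $c^2=\det(\Sigma_{XX})/\det(\Gamma)$.

The right-hand side of (10) is continuous in $x$, and its last square vanishes at $x=VD^{-1}t$. Hence
$$\ell(X\to y)=\tfrac12\log\det(\Sigma_{XX})-\tfrac12\log\det(\Gamma)+\tfrac12|t|^2_{\Sigma_{TT}^{-1}}.\tag{11}$$

**(Step 3)** We match (11) with (5). Put $B:=\Psi^{1/2}U$, so that $Y=BT+\Psi^{1/2}U_\perp R$. By (3) and (9),
$$BT=\Sigma_{XY}^\top\Sigma_{XX}^{-1}X+BU^\top N.$$
The two summands are independent, so taking covariances gives $B\Sigma_{TT}B^\top=M$.

Next, compute $\mathbb E[TY^\top]$ once from the definition of $T$ and once from the decomposition of $Y$:
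$$U^\top\Psi^{-1/2}\Sigma_{YY}=\Sigma_{TT}B^\top.$$
Applying both sides to $\Sigma_{YY}^{-1}y$ gives $t=\Sigma_{TT}B^\top\Sigma_{YY}^{-1}y$. Therefore
$$|t|^2_{\Sigma_{TT}^{-1}}=|\Sigma_{YY}^{-1}y|^2_{B\Sigma_{TT}B^\top}=\xi.$$
This proves (6), and (11) becomes (4). ∎

## Appendix II. Proof of Theorem 3.3

Only Steps 1 and 2 above are needed. Since $\Sigma_{TT}^{-1/2}T\sim\mathcal N(0,I_l)$, its squared norm has the law $\chi^2_l$. By (11),
$$\mathbb P[\ell(X\to Y)\le\varepsilon]=\mathbf F_{\chi^2_l}\big(2\varepsilon-\log\det(\Sigma_{XX})+\log\det(\Gamma)\big).$$
This is at least $1-\delta$ exactly when (7) holds. ∎

## Appendix III. Proof of Corollary 3.5

We follow [1, Appendix III] and add a count of eigenvalues. Here $\Sigma_{XY}=\Sigma_{XZ}$ and $\Sigma_{YY}=\Theta+\Sigma_{ZZ}$, so taking the Schur complement in (8) gives $\Gamma\succeq\kappa\Sigma_{XX}$. Thus every eigenvalue of $\Sigma_{XX}^{-1/2}\Gamma\Sigma_{XX}^{-1/2}$ is at least $\kappa$. Since $\Sigma_{XX}-\Gamma$ has rank $l$, exactly $n-l$ of these eigenvalues equal $1$. As $0<\kappa<1$, we obtain
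$$\frac{\det(\Gamma)}{\det(\Sigma_{XX})}\ge\kappa^l\ge\kappa^j=\exp\big(\mathbf F^{-1}_{\chi^2_l}(1-\delta)-2\varepsilon\big).$$
Taking logarithms gives (7). ∎

## References

[1] L. Liu, Y. Kawano, and M. Cao, "Privacy protection under the exposure of systems' prior information," arXiv:2511.10771, 2025.

[2] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Transactions on Information Theory*, vol. 69, no. 12, pp. 8054–8080, 2023.

[3] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage on general alphabets," in *IEEE International Symposium on Information Theory*, pp. 388–393, 2023. Examples are numbered as in arXiv:2304.07722.

[4] L. Liu, Y. Kawano, and M. Cao, "Design of privacy-preserving estimators under prior information exposure," arXiv:2610.16556, 2026.

[5] S. Saeidian, "On the information leakage envelope of the Gaussian mechanism," arXiv:2601.08986, 2026.

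[6] J. M. Wozencraft and I. M. Jacobs, *Principles of Communication Engineering*. Wiley, 1965.

[7] D. Tse and P. Viswanath, *Fundamentals of Wireless Communication*. Cambridge University Press, 2005.

[8] J. Armstrong, "Source-side sufficiency for the information bottleneck: Exact reduction and finite-block equivalence," arXiv:2604.26744, 2026.

[9] J. Besag, "A candidate's formula: A curious result in Bayesian prediction," *Biometrika*, vol. 76, no. 1, p. 183, 1989.

[10] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, pp. 321–377, 1936.

[11] J. Huffmann and M. Mittelbach, "On the distribution of the information density of Gaussian random vectors: Explicit formulas and tight approximations," arXiv:2105.03925, 2021.
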